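# A Curvature Test for Separable Lexicographic Programs and a Further Extension of the Fundamental Theorem of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown, Gedlaman, and Martinez showed that a solvable separable lexicographic program has a corner solution if its objective is strongly monotonic on certain segments determined by the optimal set. We prove a more general theorem that assumes only separability, and we use it to obtain an exact test. Each variable receives a curvature vector $\kappa_j$. For a fixed matrix, every feasible point is matched or improved by a corner, under all right-hand sides, linear costs, and finite bounds, if and only if $\sum_j q_j^2\kappa_j$ is lexicographically nonpositive on every circuit $q$. Necessity requires the terms to be locally bounded below away from their break points, which is automatic for the break points of the earlier theorem. We also find the exact worst-case distance from being a corner, measured by nullity, when the terms are lower semicontinuous and only the last objective may have convex kinks between break points. Given the curvatures, the test takes polynomial time for networks and is coNP-complete for totally unimodular matrices.

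**Key words:** Linear Programming, Lexicographic Optimization, Separable Functions, Corner Solutions, Circuits, Network Flows

## 1 Introduction

Much of the usefulness of Linear Programming (LP) comes from its fundamental theorem: a solvable problem $\min\{c^Tx: Ax=b,\ x\ge0\}$ has a solution whose nonzero components select linearly independent columns of $A$. Practical models often have several ranked objectives, with costs that bend or jump. We ask exactly when the theorem survives in such models.

Objectives are ranked by the *lexicographic order*, in which $v<_Lw$ means that $v_i<w_i$ at the first index where the vectors differ. For example, $(0,7)^T<_L(1,-5)^T$. On $\mathbb R^p$ this order is total, and it is preserved by addition and positive scaling. We also use it to compare vectors with infinite entries.

Let $A\in\mathbb R^{m\times n}$, and let the objective be *separable*:

$$F(x)=\sum_{j=1}^n f_j(x_j),\qquad f_j=(f_{1j},\dots,f_{pj})^T:\mathbb R\to\mathbb R^p.$$

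The functions $f_{ij}$ are arbitrary unless we say otherwise. Each variable has a nonempty closed set $H_j\subseteq\mathbb R$ of *break points*. In Brown, Gedlaman, and Martinez [1] (see also [2]), a point lies outside $H_j$ when it has a neighborhood on which each of $f_{1j},\dots,f_{pj}$ is *strongly monotonic*, that is, strictly increasing, strictly decreasing, or constant. We call these the *monotonicity break points*. Our results allow any other choice as well.

The problem in [1] is $\min\{F(x):Ax=b\}$. Since the fundamental theorem of LP holds for all costs and bounds, we study the family

$$\min\{\Phi(x)=F(x)+Cx:\ Ax=b,\ l\le x\le u\}. \tag{1}$$

Here $A$, $F$, and the sets $H_j$ are fixed. An *instance* is a choice of $b$, $C\in\mathbb R^{p\times n}$, $l$, and $u$. Bounds may be infinite, and the instance is *bounded* if they are all finite.

The main theorem of [1] gives a sufficient condition for a corner solution, and that condition refers to the unknown optimal set. We improve it in three ways.

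1. Theorem 2 describes an optimal solution of every solvable instance, with no further hypothesis on $F$. It implies the theorem of [1].
2. Theorem 3 gives a necessary and sufficient condition for corners to match or improve every feasible point in all bounded instances. The condition uses one vector per variable. Necessity needs a local lower bound on the $f_{ij}$ outside $H_j$, which monotonicity break points always provide.
3. Theorem 4 determines how badly the corner theorem can fail. It assumes lower semicontinuity and excludes convex kinks outside the $H_j$ in the first $p-1$ objectives.

Section 4 applies the condition to networks and other totally unimodular matrices.

The closest earlier work, apart from [1, 2], concerns a single objective. Tardella [3] and Hwang and Rothblum [4] showed that quasiconcavity along the edge directions of a polytope suffices for a vertex minimum, and these directions are circuits of $A$ [5]. Hence, for $p=1$, the sufficiency half of Theorem 3 is essentially known. Tardella also studied vertex optimality under all linear perturbations [6], and gave conditions that place a minimizer in a prescribed family of faces [7]. For a quadratic objective, these are the faces on which it is strictly convex.

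The idea of testing a separable sum with one index per summand comes from Debreu and Koopmans [8] and Crouzeix and Lindberg [9], who treat scalar quasiconvexity on a product of sets. What we add is an index for lexicographic and discontinuous terms, the necessity of the resulting test for each fixed matrix, and the exact description in Theorem 4.

We write $A_S$ for the submatrix with columns indexed by $S$, and we set

$$N(S)=\{q\in \operatorname{Nul}(A):\operatorname{supp}(q)\subseteq S\}.$$

A *circuit* is a nonzero vector of $\operatorname{Nul}(A)$ whose support is minimal under inclusion. If $q$ is a circuit, then $N(\operatorname{supp}(q))$ is the line through $q$. The columns of $A_S$ are dependent exactly when $S$ contains the support of a circuit.

## 2 Curvature and an Exact Analog to the Fundamental Theorem of LP

We first recall corners and the known theorem about them. A component $x_j$ is **cornered** if $x_j\in H_j\cup\{l_j,u_j\}$. Let $\beta(x)$ index the components that are not cornered.

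**Definition 1 (Corner and Defect)** *The **defect** of a feasible point $x$ is $\dim N(\beta(x))$. A **corner** is a feasible point of defect zero.*

Thus $x$ is a corner when the columns of $A_{\beta(x)}$ are independent, as in [1]. For the problem $\min\{F(x):Ax=b\}$, let $Q(x)$ be the set of feasible $y$ with $\beta(y)=\beta(x)$. Let $Q$ be the union of the closures of $Q(x)$ over all optimal $x$ that are not corners.

**Theorem 1 (See [1, Theorem 3])** *Use the monotonicity break points, and suppose that $F$ is strongly monotonic on every segment in $Q$. If $\min\{F(x):Ax=b\}$ is attained, then it is attained at a corner.*

We replace monotonicity with a measure of curvature that needs no derivatives. For $a<z<c$, the second divided difference of a function $g$ is

$$g[a,z,c]=\frac1{c-a}\left(\frac{g(a)-g(z)}{z-a}+\frac{g(c)-g(z)}{c-z}\right). \tag{2}$$

It equals $0$ for affine functions and $1$ for $g(t)=t^2$. A real function is concave on an interval exactly when all its second divided differences there are nonpositive.

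A compact interval $[a,c]$ with $a<c$ is **admissible** for $j$ if its interior misses $H_j$. Let

$$\mathcal D_j=\{f_j[a,z,c]: [a,c]\text{ is admissible for }j,\ a<z<c\}\subseteq\mathbb R^p.$$

**Definition 2 (Curvature)** *The **curvature** $\kappa_j=(\kappa_{1j},\dots,\kappa_{pj})^T$ is the lexicographic supremum of $\mathcal D_j$ in $[-\infty,\infty]^p$. That is,*

$$\kappa_{ij}=\sup\{d_i: d\in\mathcal D_j,\ d_h=\kappa_{hj}\text{ for all }h<i\},$$

*with $\sup\emptyset=-\infty$. For $q\in\mathbb R^n$, put*

$$K(q)=(K_1(q),\dots,K_p(q))^T=\sum_{j\in\operatorname{supp}(q)}q_j^2\kappa_j,$$

*where any sum containing $-\infty$ equals $-\infty$, even if it also contains $+\infty$.*

For example, take $0$ as the only break point. The terms

$$(t^2,\cos t)^T,\qquad(-t^2,-\gamma t^2)^T,\qquad(-t^2-t^4,0)^T \tag{3}$$

have curvatures $(1,\frac12)^T$, $(-1,-\gamma)^T$, and $(-1,-\infty)^T$. The last entry is $-\infty$ because the supremum $-1$ is not attained.

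An admissible interval is an **$r$-interval** for $j$ if, for every $i<r$, the entry $\kappa_{ij}$ is finite and $f_{ij}(t)-\kappa_{ij}t^2$ is affine on the interval. Nondegenerate compact subintervals of $r$-intervals are again $r$-intervals.

**Lemma 1**

*(i) A vector $f_j[a,z,c]\in\mathcal D_j$ agrees with $\kappa_j$ in its first $r-1$ entries if and only if $[a,c]$ is an $r$-interval. Hence $\kappa_{rj}$ is the supremum of $f_{rj}[a,z,c]$ over $r$-intervals. If it is finite, then $f_{rj}(t)-\kappa_{rj}t^2$ is concave on each $r$-interval.*

*(ii) For $q\ne0$, we have $K(q)>_L0$ if and only if there are $d^j\in\mathcal D_j$, for $j\in\operatorname{supp}(q)$, with $\sum_j q_j^2d^j>_L0$.*

**Proof:** For each $r$, the last two assertions of (i) follow from the first, which we prove by induction. It is trivial for $r=1$, so assume it for $r$. If $\kappa_{rj}$ is infinite, neither side of the equivalence can hold for $r+1$. Otherwise $\varphi(t)=f_{rj}(t)-\kappa_{rj}t^2$ is concave on each $r$-interval $[a,c]$. A concave function that meets its chord at an interior point is affine. So $\varphi[a,z,c]=0$ exactly when $[a,c]$ is an $(r+1)$-interval.

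For (ii), choose any $d^j\in\mathcal D_j$. If every $d^j$ equals $\kappa_j$, then $\sum_jq_j^2d^j=K(q)$. If not, let $r$ be the first level at which some $d^j$ differs from $\kappa_j$. Then $d^j_r\le\kappa_{rj}$ for all $j\in\operatorname{supp}(q)$, and at least one inequality is strict. Hence $\sum_jq_j^2d^j<_LK(q)$. This proves one direction.

Conversely, let $K_r(q)>0$ be the first nonzero entry of $K(q)$. No $\kappa_{rj}$ with $j\in\operatorname{supp}(q)$ equals $-\infty$. We may therefore take the $d^j$ from $r$-intervals, with $r$th entries approaching $\kappa_{rj}$. Their weighted sum vanishes before level $r$ and is eventually positive at level $r$. ■

We next need the cornering step of [1]. Let $x$ be feasible and let $q\in N(\beta(x))$ be nonzero. Consider the open set of $t$ for which none of the components $x_j+tq_j$, $j\in\operatorname{supp}(q)$, is cornered. Let $I(x,q)$ be the closure of its connected component containing $0$, and put $G(t)=\Phi(x+tq)$.

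**Lemma 2** *The interval $I(x,q)$ has $0$ in its interior and has at least one finite endpoint. The point $x+tq$ is feasible for all $t\in I(x,q)$, and $\beta(x+tq)\subsetneq\beta(x)$ at each finite endpoint. If $G[a,0,c]>_L0$ for some $a<0<c$ in $I(x,q)$, then $K(q)>_L0$.*

**Proof:** The first assertion holds because the sets $H_j$ are closed and nonempty. Only components in $\beta(x)$ move, none crosses a bound, and one becomes cornered at each finite endpoint. Finally, the divided difference of $t\mapsto f_j(x_j+tq_j)$ at $a,0,c$ is $q_j^2$ times a member of $\mathcal D_j$ when $q_j\neq0$. The other terms of $\Phi$ contribute zero, so Lemma 1(ii) applies. ■

**Theorem 2** *Let $F$ be any separable objective. Every solvable instance of (1) has an optimal solution $x$ such that, for every nonzero $q\in N(\beta(x))$, the function $G$ is not constant on $I(x,q)$ and $K(q)>_L0$.*

**Proof:** Choose an optimal $x$ with $\beta(x)$ minimal under inclusion. Given $q$, choose $a<0<c$ in $I(x,q)$ so that at least one is an endpoint. Optimality gives $G(a)\ge_LG(0)$ and $G(c)\ge_LG(0)$. At an endpoint the inequality is strict, by Lemma 2 and the choice of $x$. So $G$ is not constant, and (2) gives $G[a,0,c]>_L0$. Lemma 2 now yields $K(q)>_L0$. ■

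Theorem 1 follows. If this $x$ were not a corner, then $F$ would be nonconstant on some segment in $Q$ and would have a minimum in its interior. Neither $F$ nor its first nonconstant component could be strongly monotonic there.

We now turn to necessity.

**Definition 3 (Definite Set)** *A set $S\subseteq\{1,\dots,n\}$ is **definite** if there are $d^j\in\mathcal D_j$, for $j\in S$, such that $\sum_{j\in S}q_j^2d^j>_L0$ for every nonzero $q\in N(S)$.*

**Lemma 3** *Suppose that every $f_{ij}$ is lower semicontinuous and that $S$ is definite. Then some bounded instance has a unique optimal solution $x$, and $\beta(x)=S$.*

**Proof:** For $j\notin S$, set $l_j=u_j=x_j=0$. For $j\in S$, write $d^j=f_j[l_j,z_j,u_j]$ with $[l_j,u_j]$ admissible. Let $\pi_j$ be the vector polynomial of degree at most two that agrees with $f_j$ at these three points. Its coefficient of $t^2$ is $d^j$.

The function $h_j=f_j-\pi_j$ has a lexicographic minimum on $[l_j,u_j]$, because minimizing its components in turn gives nested nonempty compact sets. Since $h_j$ vanishes at $l_j$, $z_j$, and $u_j$, it has a minimizer $x_j$ in the open interval.

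Set $b=Ax$. Let column $j$ of $C$ be $-\pi_j'(x_j)$ for $j\in S$, and zero otherwise. Every feasible $y\ne x$ has $y-x\in N(S)$, so

$$\Phi(y)-\Phi(x)=\sum_{j\in S}\big(h_j(y_j)-h_j(x_j)\big)+\sum_{j\in S}(y_j-x_j)^2d^j>_L0.$$

By construction, $\beta(x)=S$. ■

Without semicontinuity a bounded instance may have no solution. For this reason, the next theorem also compares corners with arbitrary feasible points.

**Theorem 3** *Consider the following statements.*

*(i) $K(q)\le_L0$ for every circuit $q$ of $A$.*

*(ii) In every bounded instance, for each feasible $x$ there is a corner $y$ with $\Phi(y)\le_L\Phi(x)$.*

*(iii) Every solvable instance has a corner optimal solution.*

*Statement (i) always implies (ii) and (iii). If each $f_{ij}$ is bounded below near each point outside $H_j$, then (i) and (ii) are equivalent. In particular, they are equivalent for every separable $F$ when the $H_j$ are its monotonicity break points. If every $f_{ij}$ is lower semicontinuous, all three statements are equivalent.*

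**Proof:** Assume (i). For the solution in Theorem 2, the space $N(\beta(x))$ contains no circuit, which proves (iii). Now let $x$ be a feasible point of a bounded instance that is not a corner. Choose a circuit $q\in N(\beta(x))$ and write $I(x,q)=[a,c]$. Lemma 2 gives $G[a,0,c]\le_L0$. By (2), one endpoint is no worse than $x$, and it has more cornered components. At most $n$ such moves reach a corner, which proves (ii).

Suppose that (i) fails for a circuit $q$ with support $S$. By Lemma 1(ii), $S$ is definite. In the lower semicontinuous case, Lemma 3 therefore refutes both (ii) and (iii).

It remains to refute (ii) using only local lower bounds. These bounds exist outside the monotonicity break points, since a monotone function on an open interval is locally bounded. Assume (ii), and let $K_r(q)>0$ be the first nonzero entry of $K(q)$. Each $j\in S$ has $r$-intervals. Call a segment parallel to $q$ an *$r$-segment* if its projection on each coordinate $j\in S$ is an $r$-interval.

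*Step 1. The objective $F_r=\sum_jf_{rj}$ is concave on every $r$-segment.*

Write the segment as $x+[a,c]q$ with $a<0<c$. Set $b=Ax$, and let the bounds describe the smallest box containing the segment. Since $q$ is a circuit, the feasible region is exactly this segment. Its interior points have $\beta=S$ and are not corners.

Choose $C$ so that $G(a)=G(c)$. Then (ii) gives $G(0)\ge_LG(a)$, so $G[a,0,c]\le_L0$. The first $r-1$ entries of this divided difference are $K_i(q)=0$, and hence its $r$th entry is nonpositive. That entry does not depend on $C$. Applying this to all subsegments and all interior points proves the claim.

*Step 2. Let $\mu_j$ be the supremum of $f_{rj}[a,z,c]$ over the $r$-intervals disjoint from $H_j$. Then the $\mu_j$, $j\in S$, are finite, and $\sum_{j\in S}q_j^2\mu_j\le0$.*

Such intervals exist, so no $\mu_j$ is $-\infty$. If the claim fails, we can choose divided differences $\theta_j=f_{rj}[a_j,z_j,c_j]$ on such intervals with $\sum_jq_j^2\theta_j>0$. Choose $k_j<\theta_j$ with $\sum_jq_j^2k_j=0$.

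Subtract an affine function from $f_{rj}(t)-k_jt^2$ to obtain a function $h_j$ that vanishes at $a_j$ and $c_j$. Since $k_j<\theta_j$, there is an $\eta>0$ with $h_j(z_j)\le-\eta$ for all $j\in S$. By compactness, $h_j$ is bounded below on $[a_j,c_j]$. So we may choose $x_j\in(a_j,c_j)$ with

$$h_j(x_j)\le-\eta\qquad\text{and}\qquad h_j(x_j)\le\inf_{[a_j,c_j]}h_j+\frac\eta n.$$

Choose the other components of $x$ arbitrarily. Take the longest segment through $x$, parallel to $q$, whose projections stay in the intervals $[a_j,c_j]$. At each end, one of the $h_j$ is zero. So $\sum_jh_j$ exceeds its value at $x$ by at least $\eta-(n-1)\eta/n>0$ at both ends.

However, $\sum_jq_j^2k_j=0$ implies that $\sum_jh_j$ differs from $F_r$ by an affine function on this segment. It is therefore concave by Step 1, which is a contradiction.

*Step 3. We have $\kappa_{rj}=\mu_j$ for every $j\in S$.*

By Step 2, $f_{rj}(t)-\mu_jt^2$ is concave, and hence continuous, in the interior of each $r$-interval. Fix $j$ and an endpoint of one of its $r$-intervals. Take a short $r$-segment whose $j$th coordinate starts at this endpoint and moves inward, while its other coordinates in $S$ stay in the interiors of $r$-intervals.

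A finite concave function on a closed segment is lower semicontinuous at its ends. This applies to $F_r$ by Step 1. The other summands are continuous along the segment, so the restriction of $f_{rj}$ to its $r$-interval is lower semicontinuous at the endpoint. Taking limits in the concavity inequality shows that $f_{rj}(t)-\mu_jt^2$ is concave on the whole closed interval. Lemma 1(i) gives $\kappa_{rj}=\mu_j$.

Steps 2 and 3 yield $K_r(q)\le0$, contrary to the choice of $r$. ■

To recover the fundamental theorem of LP, take $p=1$, $F=0$, $H_j=\{0\}$, $l=0$, and $u=\infty$. Every curvature is zero, and corners are basic feasible solutions. The curvatures also vanish for the three-piece linear objectives of [1], however many there are.

The test admits convex terms. With $H_j=\{0\}$, consider

$$A=[1\ \ 1\ \ 1],\qquad F(x)=\gamma x_1^2-x_2^2-x_3^2. \tag{4}$$

Statement (i) holds exactly when $\gamma\le1$. At $\gamma=1$, the objective is nevertheless strictly convex in the feasible direction $(2,-1,-1)^T$.

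For a lexicographic example, let $A=[1\ \ {-1}]$. The first two terms in (3) pass the test together exactly when $\gamma\ge\frac12$. The third term passes together with $(t^2,g(t))^T$ for every function $g$, even a nowhere continuous one.

Neither extra assumption in Theorem 3 can simply be deleted. Take $p=1$ and $H_j=\{0\}$.

- If $g$ is a discontinuous additive function, then $g(x_1)+g(x_2)$ is constant on each line $x_1+x_2=b$. So (ii) holds, although both curvatures are $+\infty$.
- Let $A=[0]$, $f(0)=1$, and $f(t)=-t^2$ for $t\ne0$. Only cornered points can be optimal, so (iii) holds, although the curvature is $+\infty$.

If the matrix may vary, a restriction on curvature remains even without linear costs. For $p=1$, the following count corresponds to the single exceptional summand of Debreu and Koopmans [8].

**Corollary 1** *Let every $f_{ij}$ be lower semicontinuous. Suppose that, for every matrix, each feasible bounded instance with $C=0$ has a corner optimal solution. Then $\kappa_j>_L0$ for at most $p$ indices $j$. The number $p$ is best possible.*

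**Proof:** Suppose that $S$ consists of $p+1$ such indices. By Lemma 1(ii), each has some $d^j>_L0$ in $\mathcal D_j$, so $S$ is definite for the zero matrix. Lemma 3 gives a box and a matrix $B$ with $p$ rows such that $F(y)+By$ has a unique minimizer $x$ on the box, with $\beta(x)=S$. Then $x$ uniquely minimizes $F$ on the box subject to $By=Bx$. The $p+1$ columns of $B_S$ are dependent, which is a contradiction.

For sharpness, $F=(e^{x_1},\dots,e^{x_p})^T$ has $p$ positive curvatures and the same minimizers as the linear objective $(x_1,\dots,x_p)^T$. ■

## 3 Optimal Solutions That Are Not Corners

When the test fails, we can still ask how small a defect can be guaranteed. Let $\delta(A,F)$ be the least integer such that every solvable instance has an optimal solution of defect at most $\delta(A,F)$.

Theorem 2 and Lemma 3 nearly determine this number. However, Theorem 2 allows different divided differences for different directions $q$, whereas a definite set needs one choice for all directions. The following condition closes the gap.

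**Definition 4 (Convex Kink)** *A real function $g$ has a **convex kink** at $t$ if*

$$\limsup_{s\downarrow0}\frac{g(t+s)+g(t-s)-2g(t)}{s}>0.$$

There is no convex kink where $g$ is differentiable or locally concave.

**Theorem 4** *Suppose that no $f_{ij}$ with $i<p$ has a convex kink outside $H_j$. Then every solvable instance has an optimal solution $x$ for which $\beta(x)$ is definite.*

*If, in addition, every $f_{ij}$ is lower semicontinuous, then the definite sets are exactly the sets $\beta(x)$ that arise from instances with a unique optimal solution $x$, and*

$$\delta(A,F)=\max\{\dim N(S):S\text{ is definite}\}.$$

**Proof:** The second part follows from the first and Lemma 3. For the first, take $x$ from Theorem 2 and set $S=\beta(x)$. For $0\le i\le p$, define

$$N_i=\{q\in N(S):K_1(q)=\dots=K_i(q)=0\},\qquad T_i=\bigcup_{q\in N_i}\operatorname{supp}(q).$$

Thus $N_0=N(S)$. Theorem 2 shows that $N_p=\{0\}$ and that $K_i>0$ on $N_{i-1}\setminus N_i$. We claim that the following hold for each $i$:

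(a) $N_i$ is a subspace;

(b) for $j\in T_i$, the point $x_j$ is interior to an $(i+1)$-interval;

(c) $\Phi_1,\dots,\Phi_i$ are constant near $x$ on $x+N_i$;

(d) if $i\ge1$, then $\sum_{j\in T_i}\kappa_{ij}q_jw_j=0$ for all $q\in N_i$ and $w\in N_{i-1}$.

These are immediate for $i=0$ and $i=p$. Let $1\le i<p$, and assume them for $i-1$.

By (b), $\kappa_{ij}>-\infty$ for $j\in T_{i-1}$. Let $N'$ be the subspace of $N_{i-1}$ on which $q_j=0$ whenever $\kappa_{ij}=+\infty$. The function $K_i$ is a positive semidefinite quadratic form on $N'$, and it equals $+\infty$ on $N_{i-1}\setminus N'$. Its zero set $N_i$ is therefore a subspace. This proves (a).

Points of $x+N_{i-1}$ near $x$ are feasible and tie with $x$ in the first $i-1$ objectives. So $x$ locally minimizes $\Phi_i$ on $x+N_{i-1}$. For $j\in T_i$, the function $\varphi_j(t)=f_{ij}(t)-\kappa_{ij}t^2$ is concave near $x_j$ by Lemma 1(i). Since $K_i$ vanishes on $N_i$,

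$$\Phi_i(x+q)=\sum_{j\in T_i}\varphi_j(x_j+q_j)+(\text{an affine function of }q),\qquad q\in N_i.$$

This function is concave near $0$ and has a local minimum there, so it is locally constant. This proves (c). If a sum of concave functions is affine along a segment, each summand is affine along it. Thus every $\varphi_j$ with $j\in T_i$ is affine near $x_j$, which proves (b).

To prove (d), fix $q\in N_i$ and $w\in N_{i-1}$, and let $\sigma=\sum_{j\in T_i}\kappa_{ij}q_jw_j$. The terms of $\Phi_i$ that move with $q$ are quadratic near $x$. Hence there is a $\tau>0$ such that, for $|s|,|t|\le\tau$,

$$\Phi_i(x+sw+tq)-\Phi_i(x+sw)-\Phi_i(x+tq)+\Phi_i(x)=2st\sigma.$$

After decreasing $\tau$, we also have $\Phi_i(x+tq)=\Phi_i(x)\le\Phi_i(x+sw+tq)$. Taking $t=\pm\tau$ gives

$$\Phi_i(x+sw)-\Phi_i(x)\ge2\tau|s||\sigma|.$$

Add the inequalities for $s$ and $-s$, divide by $s>0$, and let $s\downarrow0$. No moving term has a convex kink at $x_j$, so the upper limit of the left side is at most zero. Hence $\sigma=0$, and the induction is complete.

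We now choose the vectors $d^j$. Fix $1\le i\le p$, and let $W$ be a linear complement of $N_i$ in $N_{i-1}$. For real numbers $k_j<\kappa_{ij}$, $j\in T_{i-1}\setminus T_i$, put

$$R(w)=\sum_{j\in T_i}\kappa_{ij}w_j^2+\sum_{j\in T_{i-1}\setminus T_i}k_jw_j^2.$$

As the $k_j$ increase to $\kappa_{ij}$, the value $R(w)$ increases to $K_i(w)>0$ at each unit vector $w\in W$. The sets on which $R>0$ therefore form an increasing open cover of the unit sphere of $W$. By compactness, one choice of the $k_j$ makes $R$ positive definite on $W$. By (d), $R(w+q)=R(w)$ for $w\in W$ and $q\in N_i$. So $R>0$ on $N_{i-1}\setminus N_i$.

For $j\in T_{i-1}\setminus T_i$, choose $d^j$ from an $i$-interval with $d^j_i>k_j$. Do this for every $i$, and choose any $d^j\in\mathcal D_j$ for $j\in S\setminus T_0$.

Each nonzero $w\in N(S)$ lies in some $N_{i-1}\setminus N_i$. The entries of $\sum_jw_j^2d^j$ before level $i$ agree with those of $K(w)$, so they vanish. Its $i$th entry is at least $R(w)>0$. Hence $S$ is definite. ■

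For $p=1$ the kink condition is empty, so the formula covers every separable objective with lower semicontinuous terms. In (4), it gives $\delta(A,F)=1$ for every $\gamma>1$.

For $p=2$ the kink condition cannot be deleted. Let $H_j=\{1\}$, and minimize

$$\big(x_1^2-x_2^2+|x_3|,\ x_1^2\big)^T\quad\text{subject to}\quad x_1-x_2-x_3=0,\ \ |x_j|\le\tfrac14.$$

The first objective equals $x_3(x_1+x_2)+|x_3|\ge|x_3|/2$. So $0$ is the unique optimal solution, and $\beta(0)=\{1,2,3\}$. This set is not definite, because $q_3(q_1+q_2)+kq_3^2$ takes negative values on $\operatorname{Nul}(A)$ for every real $k$.

## 4 Connection with Network Programming

In this section $A$ is totally unimodular, so its circuits can be scaled to have entries in $\{0,\pm1\}$. The test of Theorem 3 becomes

$$\sum_{j\in Z}\kappa_j\le_L0\quad\text{for every circuit support }Z. \tag{5}$$

For the node-arc incidence matrix of a network, the sets $Z$ are the cycles of the underlying undirected graph. Extreme flows are known to suffice when the arc costs are concave [10]. Condition (5) also permits convex arcs, provided that each cycle carries enough concavity to offset them. If $b$, the finite bounds, and the break points are integers, then all corners are integral, so a solvable instance satisfying (5) has an integer optimal solution.

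Example (4) describes three parallel arcs. We show that, for networks, it is the model for all the additional freedom when no curvature entry is $+\infty$. A *cocircuit* is a minimal support of a nonzero vector in the row space of $A$. In a network it is a minimal cut. For a cocircuit $D$ and $e\in D$, define the **cut term**

$$\Gamma_{D,e}(x)=x_e^2-\sum_{j\in D\setminus\{e\}}x_j^2,$$

and let $g^{D,e}\in\mathbb R^n$ be its vector of coefficients. We use Seymour's theorem on sums of circuits.

**Theorem 5 (See [11] for proof)** *Let $A$ be totally unimodular. The cone generated by the incidence vectors of its circuit supports equals*

$$\{z\ge0:(g^{D,e})^Tz\le0\text{ for all }D,e\}$$

*if and only if the column matroid of $A$ has no minor isomorphic to $M^*(K_5)$ or $R_{10}$. In particular, equality holds for node-arc incidence matrices.*

**Theorem 6** *Let $A$ be totally unimodular with neither of these minors, and suppose that no $\kappa_{ij}$ is $+\infty$. Then (5) holds if and only if*

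$$F(x)=\widetilde F(x)+\sum_{D,e}\lambda_{D,e}\Gamma_{D,e}(x)\quad\text{for all }x\in\mathbb R^n, \tag{6}$$

*where each $\lambda_{D,e}\in\mathbb R^p$ satisfies $\lambda_{D,e}\ge_L0$, and $\widetilde F$ is separable with all curvatures $\le_L0$.*

*If a totally unimodular matrix has one of these minors, then some separable quadratic objective, with $p=1$ and $H_j=\{0\}$, satisfies (5) and has no representation (6).*

**Proof:** By orthogonality, a circuit support $Z$ never meets a cocircuit in exactly one element. Hence $\sum_{j\in Z}g_j^{D,e}\le0$. If (6) holds, every $d^j\in\mathcal D_j$ satisfies $d^j\le_L\sum_{D,e}\lambda_{D,e}g_j^{D,e}$. Summing over $Z$ and using Lemma 1(ii) gives (5).

Now assume (5). Replace each entry $-\infty$ in the curvatures by a sufficiently negative real number. This gives vectors $k^j\in\mathbb R^p$ with $\kappa_j\le_Lk^j$ and $\sum_{j\in Z}k^j\le_L0$ for every $Z$. We need a lexicographic form of the Farkas lemma (compare [12]), and we include the argument.

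Define $k(\varepsilon)\in\mathbb R^n$ by $k(\varepsilon)_j=\sum_i\varepsilon^{i-1}k_i^j$. For small $\varepsilon>0$, its sum over each $Z$ is nonpositive. By Theorem 5 and the ordinary Farkas lemma, it lies in the cone generated by the $g^{D,e}$ and the negative unit vectors.

By Carathéodory's theorem, one linearly independent list of these generators, say $v^1,\dots,v^s$, represents $k(\varepsilon)$ with nonnegative coefficients along a sequence $\varepsilon\downarrow0$. The polynomial $k(\varepsilon)$ lies in their span for infinitely many $\varepsilon$, so all its coefficients do. Hence

$$k^j=\sum_{h=1}^s\lambda_hv_j^h\quad\text{for some }\lambda_1,\dots,\lambda_s\in\mathbb R^p.$$

Linear independence gives $\sum_i\varepsilon^{i-1}(\lambda_h)_i\ge0$ along the sequence, and therefore $\lambda_h\ge_L0$. Discarding the negative unit vectors gives $k^j\le_L\sum_{D,e}\lambda_{D,e}g_j^{D,e}$. Define $\widetilde F$ by (6). All admissible divided differences of its terms are then $\le_L0$, and so are its curvatures.

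If one of the minors is present, the circuit cone is strictly smaller than the other cone in Theorem 5, so its polar is strictly larger. Choose $k\in\mathbb R^n$ in the first polar but not the second. Then $\sum_jk_jx_j^2$ satisfies (5). A representation (6) would give $k\le\sum\lambda_{D,e}g^{D,e}$, placing $k$ in the second polar. ■

Finally, we consider the work needed to apply the test.

**Theorem 7** *Suppose that the curvatures are given, with entries that are rational or infinite. For node-arc incidence matrices, (5) can be decided in polynomial time. For totally unimodular matrices, deciding (5) is coNP-complete, even when $p=1$ and $F(x)=\sum_jk_jx_j^2$ with integers $k_j$.*

**Proof:** Scale the finite entries to integers, and let the integer $M$ exceed the sum of their absolute values. Replace $+\infty$ by $M$ and $-\infty$ by $-(n+1)M$. This preserves the sign of every entry of every sum in (5). Call the resulting integers $k_{ij}$. Set $L=n(n+1)M+1$, and give arc $j$ the weight $\sum_iL^{p-i}k_{ij}$.

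Condition (5) now fails exactly when some undirected cycle has positive weight. This happens exactly when some edge set with all degrees even has positive weight. A maximum-weight set of that kind can be found in polynomial time by the $T$-join algorithm of Edmonds and Johnson, with $T=\emptyset$ [13, Chapter 29].

For a general totally unimodular matrix, a violating circuit certifies that (5) fails, so the problem is in coNP. For hardness, we use the NP-complete problem of deciding whether a graph $(V,E)$ has a cut with more than $\gamma$ edges [14]. Add vertices $s$ and $t$, and assign the following weights:

- each edge of $E$ has weight $1$;
- for each $v\in V$, new edges $sv$ and $tv$ have weight $-|E|$;
- a new edge $st$ has weight $|E||V|-\gamma$.

A cut separating $s$ from $t$ contains exactly one of $sv$ and $tv$ for each $v$. Its weight is therefore the number of its edges in $E$, minus $\gamma$. Every other nonempty cut has weight at most $|E|-2|E|\le0$. Since every cut is a disjoint union of minimal cuts, the original graph has a cut with more than $\gamma$ edges exactly when some minimal cut of the new graph has positive weight.

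Orient the new graph, and let $A$ be its fundamental cycle matrix with respect to a spanning tree. This matrix is totally unimodular, and its circuit supports are the minimal cuts. Taking the weights as the coefficients $k_j$, with $H_j=\{0\}$, completes the reduction. ■

Under the assumptions of Theorem 3, one curvature vector per variable thus decides whether the corner theorem holds for a given matrix under all right-hand sides, linear costs, and bounds. Under those of Theorem 4, the same divided differences measure its failure exactly. Two questions remain. One is to determine $\delta(A,F)$ when the higher-priority objectives have convex kinks between break points. The other is to find a curvature theory for integer variables. For an integer system $Ax\le b$ of full column rank with maximal minors at most $\Delta$ in absolute value, Kuhlmann and Weismantel [15] place the vertices of the integer hull on faces of dimension at most $\Delta-1$. We do not know the exact analog when convex terms are allowed.
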